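# A Sharp Limit on the Accuracy of Coverages for Least Squares Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*— A least squares estimate with $d$ parameters is computed from $N\ge d$ i.i.d. observations. Carè, Garatti and Campi constructed thresholds that cover the cost of a new observation with a guaranteed probability. We ask how close the coverage of any threshold, conditional on the data, can be brought to a prescribed level $p$. We construct regression problems, known up to their coefficient vector, in which every threshold has, for some coefficient vector and with high probability, a coverage outside a given interval of length about $d/N$. Rescaling the threshold by any preassigned factor does not help. Conversely, if a fixed relative error in the threshold is tolerated, however small, a weighted quantile of the leave-one-out costs matches this bound for all distributions. With that tolerance, the minimax coverage error is $\min\{p,\,1-p,\,d/(2N)\}+O(\sqrt{\log N/N})$.**

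## I. INTRODUCTION AND PROBLEM SET-UP

Let $\mathsf D^N=(A_1,b_1),\dots,(A_N,b_N)$ be i.i.d. with distribution $F$, where $A_i\in\mathbb R^{n\times d}$ and $b_i\in\mathbb R^n$. Throughout, $N\ge2$ and $1\le d\le N$. Let $\hat x_N$ minimize $\sum_i\|A_ix-b_i\|^2$, with any measurable tie-break rule. An independent observation $(A,b)\sim F$ incurs the cost
$$\mathbf q:=\|A\hat x_N-b\|^2 .$$

By enlarging the empirical costs $\|A_i\hat x_N-b_i\|^2$, Carè, Garatti and Campi [1], [2] obtained thresholds $\bar{\mathbf q}_{(i)}$ whose *mean coverage* $\Pr\{\mathbf q\le\bar{\mathbf q}_{(i)}\}$ is at least $i/(N+1)$ for every $F$. They also argued that these thresholds are not conservative when $N$ is large. Our goal is to find how much conservatism remains unavoidable when the threshold may be built in any way at all.

A *statistic* $\mathbf c\in[0,\infty]$ is a function of $\mathsf D^N$ and, possibly, of independent randomization. Mean coverage alone cannot measure its quality.

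*Example 1:* Ignore the data, and let $\mathbf c=\infty$ with probability $p$ and $\mathbf c=0$ otherwise. If $\mathbf q>0$ almost surely, the mean coverage is exactly $p$, although $\mathbf c$ says nothing about $\hat x_N$. ⋆

We therefore consider the coverage given the data. Write
$$G(t):=\Pr\{\mathbf q\le t\mid\mathsf D^N\},\qquad G^-(t):=\Pr\{\mathbf q<t\mid\mathsf D^N\}.$$

*Definition 1:* The *coverage error* of $\mathbf c$ at level $p\in(0,1)$ and tolerance $L\ge1$ is
$$\mathrm{err}(\mathbf c):=\max\{\,p-G(L\mathbf c),\ G^-(\mathbf c/L)-p,\ 0\,\}.$$
The *minimax coverage error* is $\mathcal R:=\inf_{\mathbf c}\sup_F\mathbb E[\mathrm{err}(\mathbf c)]$. ⋆

If $L=1$ and $G$ is continuous, the error is $|G(\mathbf c)-p|$. For $L>1$, a mistake by a factor $L$ in the threshold is forgiven.

The main result is that, for every fixed $L>1$,
$$\mathcal R\to\min\{p,\ 1-p,\ \kappa/2\}\qquad\text{as } N\to\infty,\ d/N\to\kappa .$$
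The lower bound, which also holds for $L=1$, arises because the costs of a fraction $d/N$ of the population can all depend on one noise value that the data do not reveal. The upper bound shows that nothing worse can happen.

### A. Frequently used notations

For matrices, $\dagger$ is the pseudoinverse and $\|\cdot\|$ the spectral norm. We write $x\vee y=\max\{x,y\}$, and $[x]_a^b$ for the point of $[a,b]$ nearest to $x$. $\mathrm{Bin}(N,\pi)$ is a binomial variable, and logarithms are natural.

### B. Bibliographic remarks

The guarantees of [1], [2] are one-sided and averaged over the data, as are those of the jackknife+ [3]. The latter can fail conditionally on the data [4]. Two-sided conditional results are known under algorithmic stability [5], [6] or under a model for the design [7]. Comparing an inflated and a shrunken threshold, as Definition 1 does, is an idea found in [6], where the tolerance is additive.

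Without such assumptions, the best two-sided bound that we know of comes from VC theory [8]. For $n=1$, it gives the ordered empirical costs an error $O(\sqrt{d/N})$, even at $L=1$. The standard lower bound has order $N^{-1/2}$. For $L>1$ we close this gap, and find the leading constant when $d\gg\sqrt N$.

Related impossibility results concern black-box evaluation of algorithms [9], overparameterized learning [10], and cross-validation [11]. Ours concerns ordinary least squares with $d\le N$ and applies to all statistics. Its closest precursor is the observation of Bates, Hastie and Tibshirani [12] that, in the Gaussian linear model, residual-based estimates are independent of the realized prediction error given the design. We exploit the same translation invariance.

The upper bound uses the second-moment method for leave-one-out estimates of [13], [14]; see [15] for a recent general form. Those results need an output that is stable under deletion of an observation, which is not assumed here. Weighting observations by one minus their leverage is familiar from volume sampling [16].

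### C. Structure of the paper

Section II states and discusses the results, and Section III illustrates the lower bound. The proofs occupy Sections IV–VI.

## II. MAIN RESULTS

### A. Main Theorem

Define
$$\mu:=\min\Big\{p,\,1-p,\,\frac d{2N}\Big\},\qquad \sigma:=\frac1{\sqrt N}+\frac{53\sqrt d}{N\log L}.$$

*Theorem 1:* For all $n\ge1$, $p\in(0,1)$ and $L\in(1,2]$,
$$\mu-\frac{1+6\sqrt{d\log d}}N\ \le\ \mathcal R\ \le\ \mu+6\sigma .$$
The lower bound holds for every $L\ge1$. ⋆

Since $\mathcal R$ is nonincreasing in $L$, the upper bound for $L=2$ also applies to larger $L$. The tolerance can be removed when the costs are not too concentrated.

*Corollary 1:* For $B\ge1$, let $\mathcal F_B$ contain the distributions under which, for every $x$, $\log\|Ax-b\|^2$ has a density bounded by $B$. Uniformly in $n$, $p$ and $d\le N$,
$$\inf_{\mathbf c}\sup_{F\in\mathcal F_B}\mathbb E|G(\mathbf c)-p|=\mu+O(BN^{-1/4}).$$
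⋆

Both statements follow from the next two theorems.

### B. An interval of unattainable coverages

For $a,\pi>0$ with $a+\pi\le1$, let
$$P_*:=\Pr\{\mathrm{Bin}(N,\pi)<d\}-\Pr\{\mathrm{Bin}(N,a+\pi)<d\}.$$
Note that $P_*\to1$ if $N\to\infty$ and $d/N\to\kappa\in(\pi,a+\pi)$.

*Theorem 2:* Let $n=1$, and fix $a,\pi$ as above, $L\ge1$ and $\delta>0$. There are distributions $F_\theta$, $\theta\in\mathbb R^d$, under which the law of $(A,\,b-A\theta)$ does not depend on $\theta$, with the following property. For every statistic $\mathbf c$ there is a $\theta$ such that, under $F_\theta$,
$$\Pr\{\,G(L\mathbf c)\le a+\delta\ \text{ or }\ G^-(\mathbf c/L)\ge a+\pi-\delta\,\}\ \ge\ P_*-\delta .$$
If $a+\pi=1$, then $A$ is spherically symmetric, and the noise $b-A\theta$ is bounded, symmetric and independent of $A$. ⋆

The statistic may be designed with full knowledge of the family. Thus the obstruction is already present when $\theta$ is the only unknown.

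### C. A statistic that attains the bound

Let
$$H_i:=A_i\Big(\sum_{j=1}^NA_j^TA_j\Big)^\dagger A_i^T,\qquad \omega_i:=1-\|H_i\|\in[0,1].$$
If $\omega_i>0$, the cost of observation $i$ at the estimate computed without it is
$$\check{\mathbf q}_i:=\|(I-H_i)^{-1}(A_i\hat x_N-b_i)\|^2 .$$
Put $\check{\mathbf q}_i:=\infty$ if $\omega_i=0$. Since $\sum_i\operatorname{tr}H_i\le d$, we have $\sum_i\omega_i\ge N-d$. Hence, for $0\le\beta\le1-d/N$, the statistic
$$\mathbf c_\beta:=\min\Big\{t\ge0:\ \frac1N\sum_{i=1}^N\omega_i\,\mathbf 1\{\check{\mathbf q}_i\le t\}\ge\beta\Big\}\tag{1}$$
is finite.

*Theorem 3:* For every $F$, $L\in(1,2]$, $\beta\in[0,1-d/N]$ and $v>0$,
$$\Pr\{G(L\mathbf c_\beta)<\beta-v\}\le\frac{\sigma^2}{v^2},\qquad
\Pr\Big\{G^-(\mathbf c_\beta/L)>\beta+\frac dN+2v\Big\}\le\frac{2\sigma^2}{v^2}.$$
⋆

*Remark 1 (the price of a safe threshold):* Let $d/N\to\kappa\in(0,1-p)$, and suppose that $\Pr\{G(\mathbf c)<p\}\to0$ uniformly in $F$. Apply Theorem 2 with $a$ just below $p$ and $\pi$ just below $\kappa$. For some distributions, even $\mathbf c/L$ then has coverage at least $p+\kappa-o(1)$ with probability tending to one.

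Conversely, take $\log L=N^{-1/4}$ and $\beta=p+N^{-1/8}$. By Theorem 3, $L\mathbf c_\beta$ is safe in the same sense. After division by $L^2=1+o(1)$, its strict coverage $G^-$ is at most $p+\kappa+o(1)$ with probability tending to one. The unavoidable conservatism of a safe threshold is therefore $\kappa$. ⋆

*Remark 2 (comparison with [1]):* The margin of [1] is infinite whenever $\omega_i\le6/7$. For $n=1$ and standard Gaussian regressors, $\omega_i$ concentrates at $1-\kappa$. When $\kappa>1/7$, the threshold of [1] at a fixed level $p$ is thus infinite with probability tending to one, and its error tends to $1-p$. Rule (1) discounts influential observations gradually, which reduces the worst-case error to $\mu+o(1)$.

On the other hand, the guarantee of [1] has no remainder, whereas Theorem 3 is informative only for large $N$. Integrating its first inequality gives the mean coverage bound $\Pr\{\mathbf q\le L\mathbf c_\beta\}\ge\beta-2\sigma$. ⋆

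*Remark 3 (the ordinary jackknife):* Removing the weights in (1) raises the normalized sum by at most $d/N$. Hence $\mathbf c_{p-d/N}\le\check{\mathbf q}_{(\lceil pN\rceil)}\le\mathbf c_p$, each inequality holding when its index is admissible. When it is not, the corresponding term of the error is trivially at most $d/N$. The computation in Section VI then shows that the ordinary leave-one-out quantile has expected error at most $d/N+6\sigma$, for every $F$ and $L\in(1,2]$. ⋆

*Remark 4 (size of the tolerance):* The choice $\log L=N^{-1/4}$ already gives $\mathcal R=O(d/N+N^{-1/2})$. For $L=1$ and unrestricted $F$, we prove only the lower bound, and do not know whether it is attained. ⋆

## III. NUMERICAL EXAMPLE

Take $N=1000$, $d=150$ and target coverage $p=0.95$. In Theorem 2, choose $a=0.9$, $\pi=0.1$, $\delta=10^{-3}$ and $L=10^6$. The Chernoff bound gives $1-P_*<10^{-5}$.

We obtain a linear model with known regressor distribution and known, bounded, independent noise. For every statistic $\mathbf c$, there is a coefficient vector for which, with probability at least $0.998$, one of the following happens:

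- even $10^6\,\mathbf c$ covers at most $90.1\%$ of the population;
- even $10^{-6}\,\mathbf c$ covers at least $99.9\%$ of the population.

In particular, $\mathbb E|G(\mathbf c)-0.95|>0.048$.

Suppose instead that 100 further observations are available and are not used in $\hat x_N$. The 96th smallest of their costs has a $\mathrm{Beta}(96,5)$ coverage, whose expected distance from $0.95$ is below $0.022$. These 100 observations achieve what no processing of the 1000 training observations can guarantee.

## IV. PROOF OF THEOREM 2

Let $X$ be a standard Gaussian row vector in $\mathbb R^d$, and let $\xi$ be uniform on $[1,2]$. Let $w$ have a symmetric density, such that the density of $\log w^2$ is at most $\rho$. These variables are independent. For $\epsilon\in(0,1)$, an observation from $F_\theta$ has one of three types, drawn independently of them:

| type | probability | $A$ | $b$ |
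|---|---|---|---|
| strong | $\pi$ | $X$ | $A\theta+w$ |
| weak | $a$ | $\epsilon^\xi X$ | $A\theta+w$ |
| remote | $1-a-\pi$ | $0$ | $\epsilon^{-3}w$ |

Let $\Psi$ be the $\chi^2_1$ distribution function.

*Lemma 1:* Fix $0<k_1<k_2$ and $\delta'>0$. For small enough $\epsilon$, every statistic $\mathbf c$ admits a $\theta$ for which the event
$$G(L\mathbf c)\le a+\pi\Psi(k_1)+\delta'\quad\text{or}\quad G^-(\mathbf c/L)\ge a+\pi\Psi(k_2)-\delta'$$
has probability at least $P_*\big(1-\rho\log(L^2k_2/k_1)\big)-\delta'$. ⋆

*Proof:* Call the types, the $X_i$ and the $\xi_i$ the *design*. Let $\mathcal E$ be the event that fewer than $d$ observations are strong, and at least $d$ are strong or weak. It depends only on the design and has probability $P_*$. We work on $\mathcal E$.

Write $A_i=s_iX_i$, and label the observations so that $s_1\ge\dots\ge s_N$. The labelling does not depend on $\epsilon$, and observation $d$ is weak. Almost surely, as $\epsilon\to0$, the ratio $r_i:=s_i/s_d$ tends to $\infty$ for $i<d$ and to $0$ for $i>d$. Also, $X_1,\dots,X_d$ are almost surely linearly independent, so $\hat x_N$ is unique. Define $y$ and $\lambda$ by
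$$X_1y=\dots=X_{d-1}y=0,\qquad X_dy=1,\qquad\lambda:=w_d^2\|y\|^2/s_d^2 .$$

*Step 1: $\lambda$ sets the scale of all strong costs.* The vector $\Delta:=s_d(\hat x_N-\theta)$ minimizes $\sum_i(r_iX_i\Delta-w_i)^2$, because remote observations only contribute constants. In particular, neither $\Delta$ nor $G$ depends on $\theta$.

Use the coordinates $t_i=r_iX_i\Delta$, $i\le d$. Since these $r_i$ are at least one, $\|\Delta\|\le C\|t\|$ with $C$ independent of $\epsilon$. The objective becomes
$$\|t-w_{1:d}\|^2+\|Et-w_{d+1:N}\|^2,$$
where the matrix $E$ tends to zero. Its minimizer $(I+E^TE)^{-1}(w_{1:d}+E^Tw_{d+1:N})$ tends to $w_{1:d}$. Hence $X_i\Delta\to0$ for $i<d$ and $X_d\Delta\to w_d$, that is, $\Delta\to w_dy$.

For a new observation,
$$\frac{\mathbf q}\lambda=\frac{\big(A\Delta-s_d(b-A\theta)\big)^2}{w_d^2\|y\|^2}.$$
Recall that $\epsilon^2\le s_d\le\epsilon$. The ratio tends to $(Xy)^2/\|y\|^2\sim\chi_1^2$ for a strong observation, to $0$ for a weak one, and to $\infty$ for a remote one. Thus $G(k\lambda)$ and $G^-(k\lambda)$ tend to $a+\pi\Psi(k)$ for each $k>0$. For small $\epsilon$, we conclude that
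$$G(k_1\lambda)\le a+\pi\Psi(k_1)+\delta',\qquad G^-(k_2\lambda)\ge a+\pi\Psi(k_2)-\delta'\tag{2}$$
on $\mathcal E$, outside an event of probability at most $\delta'/2$.

*Step 2: the data do not reveal $w_d$.* Draw $\theta\sim\mathcal N(0,R^2I)$ independently, and set
$$\theta':=\theta+w_dy/s_d,\qquad w_i':=w_i-w_dr_iX_iy\quad(i\ne d).$$
Then $b_d=A_d\theta'$. For $i\ne d$, we have $b_i=\epsilon^{-3}w_i'$ if $i$ is remote, and $b_i=A_i\theta'+w_i'$ otherwise.

Condition on the design and on $w_d$. The vector $(w_i')_{i\ne d}$ is a translate of $(w_i)_{i\ne d}$. The shift is zero for $i<d$ and tends to zero with $\epsilon$ for $i>d$. By continuity of translations in $L^1$, the total variation distance between the two laws tends to zero. For fixed $\epsilon$, the distance between the laws of $\theta'$ and $\theta$ tends to zero as $R\to\infty$. By dominated convergence, we can choose $\epsilon$ and then $R$ so that the two distances add up to at most $\delta'/2$ in expectation on $\mathcal E$. These choices do not involve $\mathbf c$.

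Now replace $(\theta',w_i')$ by $(\theta,w_i)$ in the formulas for the $b_i$. The probability of any event within $\mathcal E$ that concerns the design, $w_d$ and $\mathbf c$ changes by at most $\delta'/2$. After the replacement, $\mathbf c$ is independent of $w_d$ given the design. The event
$$k_1\lambda/L<\mathbf c<Lk_2\lambda\tag{3}$$
confines $\log w_d^2$ to an interval of length $\log(L^2k_2/k_1)$, determined by $\mathbf c$ and the design. So, in the original model, $\mathcal E$ and (3) occur together with probability at most $P_*\rho\log(L^2k_2/k_1)+\delta'/2$.

If (2) holds and (3) fails, the event of the lemma occurs. This proves the bound on average over $\theta$, and hence for some $\theta$. ∎

To obtain Theorem 2, take $\delta'=\delta/2$, and choose $k_1,k_2$ with $\Psi(k_1)\le\delta/2$ and $\Psi(k_2)\ge1-\delta/2$. Let $\log w^2$ be uniform on $[-1/\rho,0]$, with $\rho\le1/2$ so small that $\rho\log(L^2k_2/k_1)\le\delta/2$. ∎

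*Remark 5 (Gaussian noise):* For $w\sim\mathcal N(0,1)$ one can take $\rho=1/4$. Use Lemma 1 with $L=1$, $a=1-\pi$, $k_1=1/4$ and $k_2=1$, for which $\Psi(k_1)<0.383$ and $\Psi(k_2)>0.68$. At $p=1-\pi/2$, it gives $\sup_\theta\mathbb E|G(\mathbf c)-p|\ge\pi P_*/14$ for every $\mathbf c$. An error of order $d/N$ thus persists under Gaussian noise of known variance. ⋆

## V. PROOF OF THEOREM 3

A single observation can change most costs completely. We first show that, once leverage is discounted, it rarely disturbs costs comparable to or larger than its own. This one-sided stability suffices, because the covariance of two leave-one-out terms is the expected *product* of their effects on each other.

For an observation $z=(A,b)$ and a sample $D$, let $q(z|D)$ be the cost of $z$ at the minimum-norm least squares solution for $D$. Let
$$\omega(z|D):=1-\|A(S_D+A^TA)^\dagger A^T\|,\qquad S_D:=\sum_{j\in D}A_j^TA_j .$$
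We write $D+z'$ for $D$ with $z'$ added, and $D_{-i}$ for $\mathsf D^N$ without $z_i=(A_i,b_i)$. Thus $\omega_i=\omega(z_i|D_{-i})$.

### A. One-sided stability

*Lemma 2:* Let $z_1,\dots,z_m$ be i.i.d., $m\ge2$, and $D=(z_3,\dots,z_m)$. There are variables $\chi_{12},\chi_{21}\ge0$, each of mean at most $d/(m(m-1))$, such that
$$0\le\omega(z_1|D+z_2)-\omega(z_1|D)\le\chi_{21},\tag{4}$$
$$\omega(z_1|D+z_2)\Big(\sqrt{q(z_1|D+z_2)}-\sqrt{q(z_1|D)}\Big)^2\le\chi_{12}\,q(z_2|D).\tag{5}$$
⋆

*Proof:* Stack the $m$ observations as $(\mathcal A,\mathsf b)$. Let $Q=I-\mathcal A\mathcal A^\dagger$, with $n\times n$ blocks $Q_{ij}$, and put $\chi_{ij}:=\operatorname{tr}(Q_{ji}Q_{ii}^\dagger Q_{ij})$. Since $Q$ is an orthogonal projection,
$$\sum_i\sum_{j\ne i}\chi_{ij}=\sum_i\operatorname{tr}\big(Q_{ii}^\dagger(Q_{ii}-Q_{ii}^2)\big)\le\operatorname{tr}(I-Q)\le d .$$
Exchangeability gives the bound on the means.

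We have $\omega(z_1|D+z_2)=\lambda_{\min}(Q_{11})$ and $y^TQy=\min_x\|\mathcal Ax-y\|^2$. Deleting observation 2 amounts to minimizing this form over the block $y_2$. Therefore $\omega(z_1|D)=\lambda_{\min}(Q_{11}-Q_{12}Q_{22}^\dagger Q_{21})$, and (4) follows from Weyl's inequality.

Let $x^0$ and $x^1$ be the solutions for $D$ and $D+z_2$, and let $y^k=\mathsf b-\mathcal Ax^k$, so that $Qy^k=Q\mathsf b$. By the normal equations, $Q$ fixes the vector obtained from $y^0$ by zeroing blocks 1 and 2. It also fixes the vector obtained from $y^1$ by zeroing block 1. Hence
$$(Q\mathsf b)_1=Q_{11}y_1^1=Q_{11}y_1^0+Q_{12}y_2^0.\tag{6}$$
It follows that
$$(y_1^1-y_1^0)^TQ_{11}(y_1^1-y_1^0)=(y_2^0)^TQ_{21}Q_{11}^\dagger Q_{12}y_2^0\le\chi_{12}\|y_2^0\|^2,$$
which implies (5). ∎

Identity (6) holds for any choice of minimizers. It shows that a cost with positive weight $\omega$ does not depend on the tie-break rule, and that $\check{\mathbf q}_i=q(z_i|D_{-i})$ when $\omega_i>0$.

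Put $\eta:=\frac12\log L$ and $\nu:=100d/(N\log L)^2$. Fix a truncation level $M>0$, to be sent to infinity. Attach to each observation an independent mark $u$, uniform on $(0,1)$, and write $\zeta=(z,u)$. The symbol $\int$ denotes expectation over a new $\zeta$. Define
$$g(z|D):=\frac{\log q(z|D)}\eta\in[-\infty,\infty),\qquad
\ell(\zeta|D):=\begin{cases}[g(z|D)]_{-M}^M&\text{if }u<\omega(z|D),\\ M&\text{otherwise.}\end{cases}$$
The disturbance caused by $z'$ is
$$\Gamma(\zeta,z',D):=\min\big\{2,\ |\ell(\zeta|D+z')\vee f-\ell(\zeta|D)\vee f|\big\},\qquad f:=g(z'|D)-5 .$$
In the setting of Lemma 2,
$$\mathbb E\,\Gamma(\zeta_1,z_2,D)^2\le\frac{\nu N^2}{m(m-1)}.\tag{7}$$

To see this, consider the mark $u_1$. If it is at least both weights in (4), then $\Gamma=0$. It lies between them with probability at most $\chi_{21}$, and then $\Gamma^2\le4$. If it is below both, the Lipschitz bound for the logarithm gives
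$$\Gamma^2\le\frac{4e^{5\eta}}{\eta^2\,q(z_2|D)}\Big(\sqrt{q(z_1|D+z_2)}-\sqrt{q(z_1|D)}\Big)^2,$$
unless $q(z_2|D)=0$, in which case $\Gamma=0$ by (5). Averaging over $u_1$ and using (5) bounds $\Gamma^2$ by $4\chi_{21}+4e^{5\eta}\eta^{-2}\chi_{12}$. Finally, $4+4e^{5\eta}\eta^{-2}\le100/\log^2L$ for $L\le2$, which proves (7).

### B. A variance bound

Let $\psi(t):=[t]_0^1$ and $\alpha\in(0,1)$. Let $\tau(D)$ be the smallest solution $\tau$ of $\int\psi(\tau-\ell(\zeta|D))=\alpha$, which exists by continuity. Define
$$\phi(\zeta|D):=\psi\big(\tau(D)-\ell(\zeta|D)\big),\qquad T:=\frac1N\sum_{i=1}^N\phi(\zeta_i|D_{-i})-\alpha .$$

*Lemma 3:* $\displaystyle\limsup_{M\to\infty}\mathbb E\,T^2\le\frac1{4N}+3\nu$. ⋆

*Proof:* First fix $D$ and $\zeta'=(z',u')$ with $g(z'|D)\le M$. Use subscripts 0 and 1 for quantities computed from $D$ and from $D+z'$. Write $\Gamma=\Gamma(\cdot,z',D)$ and $\Delta=\phi_1-\phi_0$, so that $\int\Delta=0$. We have $\ell_0(\zeta')\ge g(z'|D)$, and raising a common floor cannot increase a difference. Thus
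$$\min\{2,|\ell_1\vee h-\ell_0\vee h|\}\le\Gamma\qquad\text{for all }h\ge\ell_0(\zeta')-5.\tag{8}$$

*Claim A: if $\ell_0(\zeta')\le\tau_0+3$, then $\int\Delta^2\le\int\Gamma^2$.*

Let $\vartheta:=[\tau_1-\tau_0]_{-1}^1$. It suffices to prove
$$\Delta^2\le\vartheta\Delta+\Gamma|\Delta|,\tag{9}$$
since integration and the Cauchy–Schwarz inequality then give the claim.

Where $\Gamma=2$, (9) follows from $|\Delta|\le1$. Elsewhere, put $\tilde\ell_k:=\ell_k\vee(\tau_0-2)$, so that $|\tilde\ell_1-\tilde\ell_0|\le\Gamma$ by (8). Observe that
$$\phi_0=\psi(\tau_0-\tilde\ell_0),\qquad\bar\phi:=\psi(\tau_0+\vartheta-\ell_1)=\psi(\tau_0+\vartheta-\tilde\ell_1),$$
and that $\psi$ is nondecreasing and 1-Lipschitz.

- If $\Delta>0$, we need $\Delta\le\vartheta+\Gamma$. This is clear for $\vartheta=1$. Otherwise $\tau_1\le\tau_0+\vartheta$, so $0<\Delta\le\bar\phi-\phi_0\le\vartheta+\Gamma$.
- If $\Delta<0$, we need $-\Delta\le-\vartheta+\Gamma$. This is clear for $\vartheta=-1$. Otherwise $\tau_1\ge\tau_0+\vartheta$, so $0<-\Delta\le\phi_0-\bar\phi\le-\vartheta+\Gamma$.

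*Claim B: the set $U:=\{\ell_0\ge(\tau_0+3)\vee\ell_0(\zeta')\}$ satisfies $\int_U|\Delta|\le\int\Gamma^2$.*

Apply (8) with $h:=\tau_0\vee(\ell_0(\zeta')-3)$, so that $U=\{\ell_0\ge h+3\}$. On $U$ we have $\phi_0=0$ and $|\Delta|=\phi_1$. The set $\mathcal B:=\{\Gamma\ge1\}$ has probability at most $\int\Gamma^2$.

- If $\tau_1\le h+2$, then on $U\setminus\mathcal B$ we have $\ell_1>h+2\ge\tau_1$, so $\phi_1=0$.
- If $\tau_1>h+2$, then on $\{\phi_0>0\}\setminus\mathcal B$ we have $\ell_0<h$ and hence $\ell_1<h+1$, so $\phi_1=1$. Therefore $\int_{\{\phi_0>0\}}\phi_1\ge\alpha-\Pr(\mathcal B)$, while $\int\phi_1=\alpha$.

In both cases $\int_U\phi_1\le\Pr(\mathcal B)$, which proves the claim.

Now take $D=(z_3,\dots,z_N)$. Let
$$Y_1:=\phi(\zeta_1|D+z_2)-\alpha,\qquad Y_1^0:=\phi(\zeta_1|D)-\alpha,\qquad\Delta_1:=Y_1-Y_1^0,$$
and define $Y_2,Y_2^0,\Delta_2$ symmetrically. Integrating over $\zeta_1$ or $\zeta_2$ first shows that $Y_1Y_2^0$, $Y_1^0Y_2$ and $Y_1^0Y_2^0$ have mean zero. Hence $\mathbb E[Y_1Y_2]=\mathbb E[\Delta_1\Delta_2]$.

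The event that $g(z_1|D)$ or $g(z_2|D)$ exceeds $M$ contributes $o(1)$ as $M\to\infty$. Split its complement in two.

- If both $\ell(\zeta_1|D)$ and $\ell(\zeta_2|D)$ are at most $\tau(D)+3$, use $\Delta_1\Delta_2\le(\Delta_1^2+\Delta_2^2)/2$. By Claim A, the contribution is at most $\mathbb E\Gamma^2$.
- Otherwise use $\Delta_1\Delta_2\le|\Delta_i|$, where $i$ has the larger value of $\ell(\zeta_i|D)$. By Claim B, the two choices of $i$ contribute at most $2\mathbb E\Gamma^2$.

By (7), $\mathbb E[Y_1Y_2]\le3\nu N/(N-1)+o(1)$. Since $\mathbb EY_1^2\le1/4$ and $\mathbb ET^2=\frac1N\mathbb EY_1^2+\frac{N-1}N\mathbb E[Y_1Y_2]$, the lemma follows. ∎

### C. From the variance bound to coverages

Let $W(t):=\int\omega(z|\mathsf D^N)\,\mathbf 1\{q(z|\mathsf D^N)\le t\}$. For any tie-break rule,
$$W(t)\le G(t)\le W(t)+1-W(\infty).\tag{10}$$

*Lemma 4:* Each of the events
$$\mathcal E_1:=\{W(L\mathbf c_\beta)<\beta-v\},\qquad\mathcal E_2:=\{\mathbf c_\beta>0,\ W(\mathbf c_\beta/L)>\beta+v\}$$
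has probability at most $\sigma^2/v^2$. ⋆

*Proof:* Let $V_i:=\int\Gamma(\zeta,z_i,D_{-i})^2$ and $V:=\frac1N\sum_iV_i$. By (7) with $m=N+1$, $\mathbb EV\le\nu$. Call $i$ *good* if $V_i\le v/4$. The fraction of indices that are not good is at most $4V/v$.

Let $J$ and $J_i$ be the distribution functions, over a new $\zeta$, of $\ell(\zeta|\mathsf D^N)$ and $\ell(\zeta|D_{-i})$. Then $J(t)=W(e^{\eta t})$ for $-M\le t<M$. Put $g_i:=g(z_i|D_{-i})$. For good $i$, the set $\{\Gamma\ge1\}$ has probability at most $v/4$, and so
$$J_i(t)\le J(t+1)+\frac v4,\qquad J(t)\le J_i(t+1)+\frac v4\qquad(t\ge g_i-5).\tag{11}$$
Write $\gamma:=\eta^{-1}\log\mathbf c_\beta$, and let $\bar T:=\mathbb E[T|\mathsf D^N]$ be the average of $T$ over the marks.

*The event $\mathcal E_1$.* We may assume $v<\beta$. Take $\alpha=\beta-3v/4$ and $t=\gamma\vee(-M)$. At each outcome in $\mathcal E_1$, for all large $M$, we have $t+2<M$ and $J(t+2)<\beta-v$. When $\mathbf c_\beta=0$, this uses the right-continuity of $W$.

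If $i$ is good and $\check{\mathbf q}_i\le\mathbf c_\beta$, then $g_i\le t$, and (11) gives
$$\int\psi\big(t+1-\ell(\zeta|D_{-i})\big)\le J_i(t+1)<\alpha .$$
Thus $\tau(D_{-i})>t+1$, and $\phi(\zeta_i|D_{-i})=1$ whenever $u_i<\omega_i$. By (1),
$$\bar T\ge\beta-4V/v-\alpha=3v/4-4V/v .$$

*The event $\mathcal E_2$.* We may assume $\beta+v<1$. Take $\alpha=\beta+3v/4$ and $t_i=\gamma\vee g_i$. At each outcome in $\mathcal E_2$, for all large $M$, every $t_i$ lies in $[-M+2,M]$. For good $i$, (11) gives
$$\int\psi\big(t_i-\ell(\zeta|D_{-i})\big)\ge J_i(t_i-1)\ge W(\mathbf c_\beta/L)-\frac v4>\alpha .$$
Thus $\tau(D_{-i})<t_i$, and $\phi(\zeta_i|D_{-i})=0$ unless $u_i<\omega_i$ and $\check{\mathbf q}_i<\mathbf c_\beta$. Minimality in (1) gives $\frac1N\sum_i\omega_i\mathbf 1\{\check{\mathbf q}_i<\mathbf c_\beta\}\le\beta$. Hence
$$\bar T\le\beta+4V/v-\alpha=-3v/4+4V/v .$$

On either event, for all large $M$, we have $|\bar T|\ge v/2$ or $V\ge v^2/16$. Also $\mathbb E\bar T^2\le\mathbb ET^2$. By Fatou's lemma, Markov's inequality and Lemma 3, each event has probability at most
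$$\frac4{v^2}\Big(\frac1{4N}+3\nu\Big)+\frac{16\nu}{v^2}=\frac{1/N+28\nu}{v^2}\le\frac{\sigma^2}{v^2}.$$
∎

The first inequality of Theorem 3 follows from (10) and the bound on $\mathcal E_1$. The same bound at level $1-d/N$ shows that $1-W(\infty)\le d/N+v$, except with probability $\sigma^2/v^2$. Combining this with (10), the bound on $\mathcal E_2$, and $G^-(0)=0$ gives the second inequality. ∎

## VI. PROOFS OF THEOREM 1 AND COROLLARY 1

*Upper bound.* The statistics $0$ and $\infty$ have errors at most $p$ and $1-p$, respectively. In the remaining case $\mu=d/(2N)$, take $\beta=p-d/(2N)\in[0,1-d/N]$. Theorem 3 gives
$$\Pr\{\mathrm{err}(\mathbf c_\beta)>\mu+v\}\le\min\{1,\,9\sigma^2/v^2\}.$$
The integral of the right-hand side over $v>0$ is $6\sigma$.

*Lower bound.* Put $m:=2\mu N\le d$. The bound is trivial if $m\le2$. Otherwise let $s:=\sqrt{3m\log m}\ge1$. The bound is again trivial if $m\le6s$, so assume $m>6s$. Choose an integer $k\in[m-5s,m-4s]$, and let
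$$\pi:=(m-6s)/N,\qquad a:=p-\pi/2 .$$
Then $1\le k\le d$, $a>0$, and $(m-3s)/N\le a+\pi\le1$.

Apply Theorem 2 in dimension $k$. Padding with zero rows and columns embeds the family in dimensions $(n,d)$ without changing any cost. By Bernstein's inequality, a binomial variable of mean at most $m$ deviates from its mean by $s$ or more, in a given direction, with probability at most $e^{-s^2/(3m)}=1/m$. Hence $P_*\ge1-2/m$.

On the event of Theorem 2, the error is at least $\pi/2-\delta$. Letting $\delta\to0$ gives
$$\mathcal R\ge\frac\pi2\Big(1-\frac2m\Big)\ge\mu-\frac{3s+1}N\ge\mu-\frac{1+6\sqrt{d\log d}}N .$$
∎

*Corollary 1.* For $F\in\mathcal F_B$ we have $|G(\mathbf c)-p|\le\mathrm{err}(\mathbf c)+B\log L$. The upper bound follows on taking $\log L=N^{-1/4}$, which is allowed for $N\ge5$.

For the lower bound, it suffices to check that the family used for Theorem 2 lies in $\mathcal F_1$. If $Y$ has a symmetric density $f$, the density of $\log Y^2$ is bounded by $\sup_t|t|f(t)$. This quantity is invariant under scaling of $Y$. It is subadditive under convolution, because $|t|\le|t'|+|t-t'|$. Given the type and $\xi$, the residual $Ax-b$ is a nonzero multiple of $w$ plus an independent centered Gaussian variable, possibly zero. The density of its log-square is therefore at most $\rho+1/4\le1$, and mixing preserves this bound. ∎
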